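\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\allowdisplaybreaks

\DeclareMathOperator{\lcm}{lcm}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bm}{\mathbf m}
\newcommand{\bh}{\mathbf h}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bc}{\mathbf c}
\newcommand{\br}{\mathbf r}
\newcommand{\bn}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{Asymptotically Optimal Dynamic Range for the Chinese Remainder Theorem with Channel-Dependent Error Bounds}
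\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo and Xia recently expressed the dynamic range of the robust Chinese remainder theorem (CRT), with a separate integer error bound $\tau_i$ for each remainder, as a minimum over pairs of folding integer vectors. This paper evaluates that minimum and optimizes it over the moduli. When $m_i>2\tau_i+2\tau_j$ for all $i\ne j$, we give an exact formula whose number of terms is bounded independently of the moduli. For a fixed number $L$ of moduli, we determine every limit of the normalized tradeoff as the moduli grow. Our main result is that, for $L\le5$, the largest dynamic range of moduli not exceeding $B$ is
\[
(1+o(1))\,\frac{B^L}{\prod_i(2\tau_i+1)-\prod_i2\tau_i},
\]
uniformly in the error bounds as $B/(1+\max_i\tau_i)\to\infty$. For each $L\ge6$, the formula remains true in this regime if the bounds take at most three distinct values, or if all but at most five of them tend to infinity. However, it fails for some fixed error bound vectors. For every $L$ and every fixed error bound vector, we give a variational formula for the optimal constant and a necessary and sufficient arithmetic condition for the closed form to hold.
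\end{abstract}

\section{Introduction}

The Chinese remainder theorem (CRT) identifies an integer from its remainders modulo $m_1,\ldots,m_L$, as long as the integer is confined to an interval no longer than the least common multiple (lcm) of the moduli. Measured remainders are usually noisy. Robust CRT therefore asks only for the folding integers $\lfloor N/m_i\rfloor$, which locate the unknown integer $N$ to within the noise level. The length of the longest initial interval on which they can always be found is the \emph{dynamic range}.

The standard design multiplies pairwise co-prime integers by a common factor larger than $4\tau$, where $\tau$ bounds all the errors \cite{WangXia10}. With integer moduli not exceeding $B$, its dynamic range is at most $B^L/(4\tau+1)^{L-1}$. More general patterns of shared factors were used in \cite{XiaoXiaWang14}, and the best choices within the common-factor family were found for $L\le4$ in \cite{Yan25}. For given moduli, the tradeoff between the dynamic range and a common error bound was determined in \cite{XiaoXiaHuo17} for $L=2$ and in \cite{Xiao18} for all $L$. The latter work also studies randomly selected moduli.

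Guo and Xia \cite{GuoXia26} allowed each remainder to have its own integer error bound. Their main result \cite[Th.~3]{GuoXia26} gives the dynamic range $D(\bt)$ for every vector $\bt=(\tau_1,\ldots,\tau_L)$ as a minimum over pairs of folding integer vectors occurring below the lcm. The number of such pairs grows with the moduli, and the expression does not show how large $D(\bt)$ is. This leaves two questions. Which functions $\bt\mapsto D(\bt)$ can occur? How large can $D(\bt)$ be when the moduli are at most $B$? We address both for a fixed number of large moduli.

We first sharpen the characterization in \cite{GuoXia26}. If $m_i>2\tau_i+2\tau_j$ for all $i\ne j$, then $D(\bt)$ is a minimum over a list of error patterns that depends only on $\bt$. Moreover, up to an additive term $4\max_i\tau_i$, the moduli enter only through their product, a lattice, and one character of that lattice. We call the last two a \emph{profile}. We show that every profile is approached by moduli of nearly equal size, and thereby identify all limiting tradeoffs.

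We then optimize. Put $V(\bt)=\prod_i(2\tau_i+1)-\prod_i2\tau_i$. A packing argument bounds the dynamic range by $(1+o(1))B^L/V(\bt)$ as $B/(1+\max_i\tau_i)\to\infty$. For $L\le5$, we prove that this bound is attained uniformly in $\bt$, however unbalanced the components are. For every $L\ge6$, there are fixed vectors $\bt$ for which all choices of moduli miss the bound by a constant factor. We characterize these vectors exactly. They must take at least four distinct values, so the obstruction cannot be seen under a uniform error bound. In the uniform case, our moduli gain a factor over the common-factor design that tends to $2^{L-1}/L$ as $\tau$ grows. The asymptotic statements are for fixed $L$, and we give no rate of convergence.

Several earlier ideas are used. For a uniform bound, the reduction of ambiguities to nearly equal multiples of the moduli is due to Xiao, Huang, Ye, and Xiao \cite{Xiao18}, whose decoder also tabulates the CRT values of error patterns. The number $V(\bt)$ is the size of a notched cube, or chair. Lattice tilings by this shape were found by Stein \cite{Stein90} and applied to coding, with cyclic quotients under a co-primality assumption, by Buzaglo and Etzion \cite{Buzaglo13}. Our impossibility results rely on Schmerl's theorem that there are no other tilings \cite{Schmerl94}. Approximating a target lattice by a one-parameter integer family is the theme of the lifting construction \cite{Sloane11,Campello13}, although integer moduli require a different construction.

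Section~\ref{s2} fixes the model. Section~\ref{s3} treats the tradeoff for given moduli and its limits, and Section~\ref{s4} determines the optimum. Special cases and numerical results follow in Sections~\ref{s5} and~\ref{s6}, and Section~\ref{s7} gives a summary.

\emph{Notation:}
We write $[a,b]_{\Z}=[a,b]\cap\Z$. The all-one vector is $\one$, and $\mathbf e_i$ is the $i$-th unit vector. For $\theta\in\R/\Z$, $\|\theta\|$ is the distance to the nearest integer, while $\|\bx\|_\infty=\max_i|x_i|$. A character is a homomorphism into $\R/\Z$.

\section{Problem Setup}\label{s2}

Fix $L\ge2$. For positive integer moduli $\bm=(m_1,\ldots,m_L)$, let
\[
M=\lcm(m_1,\ldots,m_L),\qquad \Pi=m_1\cdots m_L.
\]
An integer $N\ge0$ has folding integer vector $\bn(N)$ and remainder vector $\br(N)$, where $n_i(N)=\lfloor N/m_i\rfloor$ and $r_i(N)=N-m_in_i(N)$. As in \cite{GuoXia26}, the $i$-th observation is an integer in $[0,m_i-1]_{\Z}$ within distance $\tau_i\in\Z_{\ge0}$ of $r_i(N)$. Throughout, we put
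\[
d_i=2\tau_i,\qquad d_{\max}=\max_id_i.
\]

\begin{defn}
The \emph{dynamic range} $D(\bt)$ is the largest $D$ such that the observations always determine $\bn(N)$ when $N\in[0,D-1]_{\Z}$. The \emph{optimal dynamic range} $D_B^*(\bt)$ is the maximum of $D(\bt)$ over all $\bm\in[1,B]_{\Z}^L$.
\end{defn}

Call $N$ and $N'$ \emph{ambiguous} if $\bn(N)\ne\bn(N')$ and $|r_i(N)-r_i(N')|\le d_i$ for all $i$. By \cite[Lem.~1 and Th.~3]{GuoXia26}, $D(\bt)$ is the least $N$ that is ambiguous with some $N'\in[0,N-1]_{\Z}$. In particular, $D(\bt)\le M$.

We use two sets that depend only on $\bt$. The first is the \emph{chair}
\[
\cC(\bt)=\Big\{\bc\in\prod_i[0,d_i]_{\Z}:\min_ic_i=0\Big\},
\]
whose cardinality is
\begin{equation}\label{eq:V}
V(\bt)=\prod_i(d_i+1)-\prod_id_i.
\end{equation}
The second is the symmetric set
\[
\cK(\bt)=\{\by\in\Z^L:y_i-y_j\le d_i+d_j\text{ for all }i,j\}.
\]
The condition says that $\max_i(y_i-d_i)\le\min_j(y_j+d_j)$. Hence
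\begin{equation}\label{eq:box}
\cK(\bt)=\prod_i[-d_i,d_i]_{\Z}+\Z\one,
\end{equation}
and $\cK(\bt)$ consists of $V(2\bt)$ classes modulo $\Z\one$. We write $\cK^*(\bt)=\cK(\bt)\setminus\Z\one$, and omit $\bt$ when it is clear.

\section{Dynamic Range--Robustness Tradeoff}\label{s3}

In this section, we pass from pairs of integers to single lattice points, and from lattice points to a character. We then bound the dynamic range and describe all of its limits.

\subsection{Ambiguities as Lattice Points}

Let $\Lambda=m_1\Z\times\cdots\times m_L\Z$, and define
\[
\lambda(\bm,\bt)=\min\{\|\bx\|_\infty:\bx\in\Lambda\cap\cK(\bt),\ \bx\ne\mathbf 0\}.
\]
Since $M\one\in\Lambda\cap\cK$, we have $\lambda\le M$. Some statements below assume that
\begin{equation}\label{eq:H}
m_i>d_i+d_j\quad\text{for all }i\ne j.
\end{equation}
The next lemma extends \cite[Th.~2 and Rem.~3]{Xiao18} to unequal bounds.

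\begin{lemma}\label{lem:lambda}
We always have $D(\bt)\ge\lambda(\bm,\bt)$. Equality holds under \eqref{eq:H}.
\end{lemma}

\begin{proof}
Let $N>N'\ge0$ be ambiguous, and put $x_i=m_i(n_i(N)-n_i(N'))$. Then $\bx\ne\mathbf 0$, $0\le x_i\le N$, and $|x_i-(N-N')|\le d_i$. By \eqref{eq:box}, $\bx\in\cK$, so $\lambda\le N$.

Now assume \eqref{eq:H}. Take a minimizing $\bx$, with its sign chosen so that $x_j=\lambda$ for some $j$. For $i\ne j$, we have $0\le\lambda-x_i\le d_i+d_j<m_i$. Thus $\br(\lambda)=\lambda\one-\bx\in\cK$ and $r_j(\lambda)=0$. Put
\[
N'=\max\{0,\max_i(r_i(\lambda)-d_i)\}.
\]
Since $\br(\lambda)\in\cK$, we get $|N'-r_i(\lambda)|\le d_i$ for all $i$. In particular, $N'\le d_j<\min_im_i$, so $\br(N')=N'\one$ and $\bn(N')=\mathbf 0$. As $\lambda\ge m_j$, the integers $\lambda>N'$ are ambiguous.
\end{proof}

\subsection{Dynamic Range for Given Moduli}

By the general CRT \cite{Ore52}, the system $X\equiv y_i\pmod{m_i}$, $1\le i\le L$, is solvable exactly when $\by$ lies in the lattice
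\[
\cY(\bm)=\{\by\in\Z^L:\gcd(m_i,m_j)\mid y_i-y_j\text{ for all }i,j\}.
\]
Let $X_{\bm}(\by)\in[0,M-1]_{\Z}$ be the solution. The lattice $\cY(\bm)$ has index $\Pi/M$ in $\Z^L$, and it carries the character
\[
\varphi_{\bm}(\by)=\frac{X_{\bm}(\by)-y_1}{M}\bmod1,
\]
which vanishes at $\one$.

\begin{defn}
A \emph{profile} is a pair $(\cY,\varphi)$, where $\cY=\cY(\bg)$ for some $\bg\in\Z_{>0}^L$ and $\varphi$ is any character of $\cY$ with $\varphi(\one)=0$. Its \emph{tradeoff function} is
\[
F_{\cY,\varphi}(\bt)=\frac{1}{[\Z^L:\cY]}\min_{\by\in\cY\cap\cK^*(\bt)}\|\varphi(\by)\|,
\]
where an empty minimum equals $1$. We write $F_{\bm}$ for the tradeoff function of $(\cY(\bm),\varphi_{\bm})$.
\end{defn}

The minimum involves finitely many classes modulo $\Z\one$, so it is continuous in $\varphi$. The definitions of $V$, $\lambda$, and $F$ also make sense for a single modulus, where $V=F=1$ and $\lambda=m_1$. We allow this case in Lemmas~\ref{lem:F} and~\ref{lem:tune}.

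\begin{lemma}\label{lem:F}
For all $\bm$ and $\bt$,
\[
\Pi F_{\bm}(\bt)\le\lambda(\bm,\bt)\le\Pi F_{\bm}(\bt)+2d_{\max}.
\]
\end{lemma}

\begin{proof}
The points of $\Lambda\cap\cK^*$ are exactly the vectors $\bx=X\one-\by$ with $\by\in\cY(\bm)\cap\cK^*$ and $X\equiv X_{\bm}(\by)\pmod M$. The other points of $\Lambda\cap\cK$ are the multiples of $M\one$. If there is no such $\by$, then $\lambda=M=\Pi F_{\bm}$.

Otherwise, for fixed $\by$, the number $x_1/M$ runs through the whole class $\varphi_{\bm}(\by)$ as $X$ varies. Hence the least $|x_1|$ on $\Lambda\cap\cK^*$ is $\Pi F_{\bm}\le M/2$. The claim follows because $|x_1|\le\|\bx\|_\infty\le|x_1|+2d_{\max}$ on $\cK$.
\end{proof}

\begin{thm}[Dynamic range for given moduli]\label{thm:exact}
Assume \eqref{eq:H}, and let $\mathcal P(\bt)$ be the set of the $V(2\bt)-1$ nonzero vectors $\by\in\cK(\bt)$ with $\min_iy_i=0$. Then
\begin{equation}\label{eq:exact}
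D(\bt)=\min_{\by\in\mathcal P(\bt)\cap\cY(\bm)}X_{\bm}(\by),
\end{equation}
where an empty minimum equals $M$. Moreover,
\begin{equation}\label{eq:approx}
0\le D(\bt)-\Pi F_{\bm}(\bt)\le2d_{\max}.
\end{equation}
\end{thm}

\begin{proof}
Lemmas~\ref{lem:lambda} and~\ref{lem:F} give $D(\bt)=\lambda$ and \eqref{eq:approx}. If $\lambda<M$, the proof of Lemma~\ref{lem:lambda} shows that $\br(\lambda)\in\mathcal P(\bt)$, so $\lambda$ occurs in \eqref{eq:exact}.

Conversely, let $\by\in\mathcal P(\bt)\cap\cY(\bm)$ and $X=X_{\bm}(\by)$. By \eqref{eq:H}, $0\le y_i<m_i$, so $\by=\br(X)$ and $0<X<M$. The vector $X\one-\by$ belongs to $\Lambda\cap\cK$ and has norm $X$. Hence $\lambda\le X$.
\end{proof}

\subsection{A Packing Bound}

The error boxes of consecutive integers may overlap without causing an ambiguity, so they cannot be counted as disjoint sets. Their chairs can.

\begin{thm}\label{thm:packing}
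For all $\bm$ and $\bt$,
\[
D(\bt)\le\frac{1}{V(\bt)}\prod_i(m_i+d_i).
\]
\end{thm}

\begin{proof}
Suppose that $\br(N)+\bc=\br(N')+\bc'$, where $0\le N,N'<D(\bt)$ and $\bc,\bc'\in\cC$. The remainders differ by at most $d_i$ and there is no ambiguity, so $\bn(N)=\bn(N')$. Then $\bc'-\bc=(N-N')\one$. Both $\bc$ and $\bc'$ have minimum zero, so $N=N'$ and $\bc=\bc'$. We have found $D(\bt)V(\bt)$ distinct points in $\prod_i[0,m_i+d_i-1]_{\Z}$.
\end{proof}

\subsection{All Limiting Tradeoffs}

We next show that the character $\varphi_{\bm}$ can be steered to any target while the moduli remain nearly equal. The idea is to plant a large prime in each of $L-1$ differences and to use it to adjust one CRT coefficient.

\begin{lemma}\label{lem:tune}
Let $(\cY,\varphi)$ be a profile, let $E\subset\cY$ be finite, and let $\eta,Q>0$. There are integers $\gamma_i$ with $Q\le\gamma_i\le(1+\eta)\gamma_j$ for all $i,j$, integers $0=a_1<\cdots<a_L$, and an infinite arithmetic progression of positive integers $t$ along which the moduli
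\[
h_i=\gamma_i(t+a_i)
\]
satisfy $\cY(\bh)=\cY$ and $\|\varphi_{\bh}(\by)-\varphi(\by)\|\le\eta$ for all $\by\in E$.
\end{lemma}

\begin{proof}
Write $\cY=\cY(\bg)$. Multiplying the $\gamma_i$ by distinct large primes preserves their pairwise gcds. By the prime number theorem, this can be done so that the size conditions hold. The case $L=1$ is now trivial, so let $L\ge2$. Since both characters vanish at $\one$, we need only consider vectors with $y_1=0$, and we normalize $E$ accordingly.

Put $\Gamma=\lcm(\gamma_1,\ldots,\gamma_L)$. For a large $Z>\max\{L,\Gamma\}$, choose primes $p_2<\cdots<p_L$ in $(Z,2Z)$, and set $a_i=L!\,p_i$ for $i\ge2$. Define integers $b_i$ by
\[
\Gamma\prod_{j\ne i}(a_j-a_i)=p_ib_i,\qquad i\ge2.
\]
All prime factors of $R=|b_2\cdots b_L|$ are smaller than $Z$, so $R$ is co-prime to every $p_i$.

There is a class $t_0$ modulo $R$ such that every $t_0+a_i$ is co-prime to $R$. Indeed, modulo a prime at most $L$ we can take $t_0\equiv1$, and modulo a larger prime at most $L$ classes are excluded. Restrict $t$ by $t\equiv t_0\pmod R$ and $p_i\nmid t$ for $i\ge2$. Put $w_i=t+a_i$ and $W=\prod_iw_i$.

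For $i\ge2$, the number $w_i$ is co-prime to $p_ib_i$, and hence to each difference $a_j-a_i$ with $j\ne i$. Thus the $w_i$ are pairwise co-prime. They are also co-prime to $\Gamma$, which divides $R$. It follows that $\cY(\bh)=\cY$ and that the lcm of the $h_i$ is $\Gamma W$.

Apply the CRT to the co-prime moduli $\Gamma,w_1,\ldots,w_L$. For $\by\in\cY$ with $y_1=0$, it gives
\begin{equation}\label{eq:partial}
\varphi_{\bh}(\by)=\frac{\overline WX_{\bg}(\by)}{\Gamma}+\sum_{i\ge2}\frac{u_i}{w_i}y_i\bmod1.
\end{equation}
Here $\overline W$ is the inverse of $W$ modulo $\Gamma$, and $u_i$ is the inverse of $\Gamma W/w_i\equiv p_ib_i$ modulo $w_i$. The first term is a character $\varphi_0$ that depends on $t$ only through $t_0$. A character of a subgroup of $\Z^{L-1}$ extends to $\Z^{L-1}$. Hence there are $\theta_i\in\R/\Z$ with $\varphi(\by)-\varphi_0(\by)=\sum_{i\ge2}\theta_iy_i$ for all these $\by$.

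Writing $u_ip_ib_i+v_iw_i=1$, we obtain
\[
\frac{u_i}{w_i}=-\frac{v_i}{p_ib_i}+\frac{1}{p_ib_iw_i}.
\]
The class of $v_i$ modulo $b_i$ is fixed by $t_0$, while $v_i$ is the inverse of $t$ modulo $p_i$. As $t$ runs through the nonzero classes modulo $p_i$, the term $-v_i/(p_ib_i)$ therefore takes all but one of $p_i$ equally spaced values in $\R/\Z$. One of the values taken is within $1/p_i$ of $\theta_i$.

These choices can be made simultaneously for $i=2,\ldots,L$, and they define a progression modulo $Rp_2\cdots p_L$. For $t\ge Z$ in this progression, \eqref{eq:partial} gives $\|\varphi_{\bh}(\by)-\varphi(\by)\|\le2Z^{-1}\sum_i|y_i|$. This is at most $\eta$ on $E$ if $Z$ was chosen large enough.
\end{proof}

\begin{thm}[All limiting tradeoffs]\label{thm:limits}
Fix $L\ge2$.

(i) Every sequence of moduli with $\min_im_i\to\infty$ has a subsequence along which $\bt\mapsto D(\bt)/\Pi$ converges pointwise, either to zero or to the tradeoff function of a profile. For pairwise co-prime moduli, the limit can be taken to come from a profile with $\cY=\Z^L$.

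(ii) For every profile $(\cY,\varphi)$ and all large $B$, there are moduli with $(1-o(1))B\le m_i\le B$ and $\cY(\bm)=\cY$ such that $D(\bt)/B^L\to F_{\cY,\varphi}(\bt)$ for every $\bt$ as $B\to\infty$.
\end{thm}

\begin{proof}
(i) If the index $\Pi/M$ is unbounded, then $D(\bt)/\Pi\le M/\Pi$ tends to zero along a subsequence. Otherwise, only finitely many lattices $\cY(\bm)$ occur, and we may assume that the lattice is constant. Its character group is compact, so we may also assume that $\varphi_{\bm}$ converges. For each $\bt$, condition \eqref{eq:H} eventually holds, and \eqref{eq:approx} gives the claim.

(ii) Apply Lemma~\ref{lem:tune} with $\eta=1/j$ and $E=\cY\cap[-j,j]^L$. Take the largest $t$ in the progression for which all $h_i\le B$. If $B$ is large in terms of $j$, then all $h_i\ge(1-2/j)B$. Let $j$ tend to infinity sufficiently slowly with $B$, and use \eqref{eq:approx}.
\end{proof}

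\section{Optimal Dynamic Range}\label{s4}

We now decide when the packing bound can be approached. We first keep $\bt$ fixed, which leads to a tiling problem. We then let the components of $\bt$ grow at arbitrary rates.

\subsection{Tilings by the Chair}

For a cycle $\sigma$ of length $L$ on $\{1,\ldots,L\}$, let $\cT_\sigma$ be the lattice generated by
\begin{equation}\label{eq:gen}
(d_i+1)\mathbf e_i-d_{\sigma(i)}\mathbf e_{\sigma(i)},\qquad i=1,\ldots,L.
\end{equation}
When working with one cycle, we relabel the indices so that $\sigma(i)=i+1$ modulo $L$. Then $\cT_\sigma=A\Z^L$, where
\begin{equation}\label{eq:A}
(A\bz)_i=(d_i+1)z_i-d_iz_{i-1}.
\end{equation}
The following lemma is a form of Stein's tiling \cite{Stein90,Buzaglo13}. We include its short proof.

\begin{lemma}\label{lem:stein}
The lattice $\cT_\sigma$ has index $V(\bt)$ in $\Z^L$, and $\cT_\sigma\cap\cK=\Z\one$.
\end{lemma}

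\begin{proof}
We have $\det A=V(\bt)$ and $A\one=\one$. Let $\by=A\bz\in\cK$. By \eqref{eq:box}, after subtracting a multiple of $\one$ we may assume that $|y_i|\le d_i$. If $\bz$ is not constant, some $i$ has $z_i=\max_jz_j>z_{i-1}$. Then $y_i\ge z_i+d_i$, so $\max_jz_j\le0$. In the same way, $\min_jz_j\ge0$, a contradiction.
\end{proof}

We also need Schmerl's theorem \cite{Schmerl94} that Stein's $(L-1)!$ lattice tilings are the only translational tilings by a notched cube, lattice or not; see also the discussion following \cite[Th.~2.5]{Kolountzakis03}. After integer points are replaced by unit cubes and the axes are rescaled, it gives the following statement.

\begin{lemma}[Schmerl]\label{lem:schmerl}
Let all $\tau_i\ge1$. If $\mathbf 0\in\mathcal S\subseteq\Z^L$ and the translates $\mathbf s+\cC$, $\mathbf s\in\mathcal S$, partition $\Z^L$, then $\mathcal S=\cT_\sigma$ for some cycle $\sigma$.
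\end{lemma}

\subsection{Optimal Constant for a Given Error Bound}

\begin{thm}\label{thm:constant}
For every $L\ge2$ and every fixed $\bt$,
\begin{equation}\label{eq:constant}
\lim_{B\to\infty}\frac{D_B^*(\bt)}{B^L}=\max_{(\cY,\varphi)}F_{\cY,\varphi}(\bt)\le\frac1{V(\bt)},
\end{equation}
where the maximum is over all profiles. Equality holds on the right if and only if

(a) some $\tau_i$ is zero, or

(b) there are a cycle $\sigma$ and a lattice $\cY=\cY(\bg)\supseteq\cT_\sigma$ such that the group $\cY/\cT_\sigma$ is cyclic.

If only pairwise co-prime moduli are allowed, the same statements hold with $\cY=\Z^L$ throughout.
\end{thm}

\begin{proof}
Write $V=V(\bt)$. By Theorem~\ref{thm:limits}(ii), the lower limit is at least $F_{\cY,\varphi}(\bt)$ for every profile. Take optimal moduli along a sequence of $B$ realizing the upper limit. If that limit is positive, Theorem~\ref{thm:packing} forces $\min_im_i\to\infty$. Theorem~\ref{thm:limits}(i) and $\Pi\le B^L$ then bound it by some $F_{\cY,\varphi}(\bt)$. Together with Theorem~\ref{thm:packing}, this proves \eqref{eq:constant}.

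Suppose that (a) holds, say $\tau_1=0$. Then $V=\prod_{i\ge2}(d_i+1)$. Take $\cY=\Z^L$ and
\[
\varphi(\by)=\frac1V\sum_{i\ge2}(y_i-y_1)\prod_{j>i}(d_j+1).
\]
For $\by\in\cK^*$, the digits $y_i-y_1$ are not all zero and satisfy $|y_i-y_1|\le d_i$. The sum is therefore a nonzero integer of absolute value at most $V-1$, and $F_{\cY,\varphi}(\bt)\ge1/V$.

Suppose that (b) holds, and let $g=[\Z^L:\cY]$. There is a character of $\cY$ with kernel $\cT_\sigma$ whose values are the multiples of $g/V$. By Lemma~\ref{lem:stein}, it vanishes at $\one$ and nowhere on $\cY\cap\cK^*$. Again $F_{\cY,\varphi}(\bt)\ge1/V$.

Conversely, let all $\tau_i\ge1$ and $F_{\cY,\varphi}(\bt)=1/V$. Put $g=[\Z^L:\cY]$ and $\delta=g/V$. Then $\delta\le1$, and $\|\varphi\|\ge\delta$ on $\cY\cap\cK^*$. The difference of two distinct points of $\cC$ lies in $\cK^*$. Hence, for each $\bz\in\Z^L$, the points
\begin{equation}\label{eq:points}
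\varphi(\bz-\bc),\qquad \bc\in\cC\cap(\bz+\cY),
\end{equation}
are at mutual distance at least $\delta$ in $\R/\Z$. Each coset of $\cY$ thus contains at most $1/\delta$ points of $\cC$. There are $g$ cosets and $|\cC|=g/\delta$, so each contains exactly $1/\delta$ points, and the points \eqref{eq:points} are equally spaced.

Exactly one of them lies in the arc $[0,\delta)$. This says that the translates of $\cC$ by
\[
\mathcal S=\{\by\in\cY:\varphi(\by)\in[0,\delta)\}
\]
partition $\Z^L$. By Lemma~\ref{lem:schmerl}, $\mathcal S=\cT_\sigma$ for some $\sigma$. If $\delta=1$, then $\cY=\cT_\sigma$. Otherwise, $\varphi(\cT_\sigma)$ is a subgroup contained in $[0,1/2)$, and so is trivial. Then $\cT_\sigma=\ker\varphi$, and the finite group $\cY/\cT_\sigma$ embeds in $\R/\Z$. In both cases it is cyclic.

Finally, $\cY(\bm)=\Z^L$ exactly when the moduli are pairwise co-prime, and every step above respects this restriction.
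\end{proof}

We call $\bt$ \emph{tight} if $F_{\cY,\varphi}(\bt)=1/V(\bt)$ for some profile. A vector with one component is always tight.

\subsection{Five Moduli versus Six}

The group $\Z^L/\cT_\sigma$ need not be cyclic. Condition (b) asks whether shared factors of the moduli can repair this.

\begin{thm}\label{thm:five}
The following statements hold.

(i) If $\bt$ takes at most three distinct values, or if $\gcd(d_i,d_j+1)=1$ for all $i,j$, then $\bt$ is tight, with $\cY=\Z^L$.

(ii) If $L\le5$, then every $\bt$ is tight.

(iii) For every $L\ge6$, infinitely many $\bt$ are not tight.
\end{thm}

\begin{proof}
Fix a cycle and a prime $p$, and let $\kappa_p$ be the dimension of the kernel of $A$ modulo $p$. The map $\bz\mapsto A\bz/p$ identifies this kernel with the subgroup of $\Z^L/\cT_\sigma$ annihilated by $p$. A finite abelian group is cyclic if and only if each prime $p$ annihilates at most $p$ of its elements. Thus $\Z^L/\cT_\sigma$ is cyclic if and only if all $\kappa_p\le1$.

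Mark an index $i$ as \emph{low} if $p\mid d_i$, and as \emph{high} if $p\mid d_i+1$. By \eqref{eq:A}, the $i$-th kernel equation reads $z_i\equiv0$ if $i$ is low and $z_{i-1}\equiv0$ if $i$ is high. If $i$ is unmarked, it makes $z_i$ a nonzero multiple of $z_{i-1}$. Without marks, therefore, $\kappa_p\le1$.

If there are marks, the variables split into runs $z_a,\ldots,z_{b-1}$, where $a,b$ are successive marked indices around the cycle. A run has one free parameter if $a$ is high and $b$ is low, and vanishes otherwise. So $\kappa_p$ is the number of changes from high to low around the cycle.

(i) In the first case, choose the cycle so that equal values are adjacent. Then at most one change from high to low occurs. In the second case, no prime produces both kinds of marks. In both cases, all $\kappa_p\le1$.

(ii) Fix any cycle. Since $L\le5$, all $\kappa_p\le2$. Suppose that $\kappa_p=2$, which implies $p\mid V(\bt)$. The marked indices form four blocks, alternately low and high. Consider the two disjoint arcs that run from the start of a low block to the end of the next high block. Since $L\le5$, one of them consists of just a low index $i$ and the high index $i+1$. Select this pair for $p$.

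The mark preceding $i$ is high, and the mark following $i+1$ is low. Hence $z_{i-1}$ and $z_{i+1}$ lie in the two different free runs, and they are coordinates on the kernel. Let $q_p$ be the largest power of $p$ dividing both $d_i$ and $d_{i+1}+1$. By \eqref{eq:A},
\begin{equation}\label{eq:diff}
\begin{aligned}
(A\bz)_i-(A\bz)_{i+1}={}&d_i(z_i-z_{i-1})\\
&+(d_{i+1}+1)(z_i-z_{i+1}),
\end{aligned}
\end{equation}
so $q_p\mid y_i-y_{i+1}$ for all $\by\in\cT_\sigma$.

Let $\gamma_j$ be the product of those $q_p$ whose selected pair contains $j$. Then $\cY=\cY(\bg)$ is defined by exactly these divisibility conditions, one for each $p$ with $\kappa_p=2$. Thus $\cY\supseteq\cT_\sigma$. For such a prime, let $\bz$ be in the kernel modulo $p$, so that $z_i\equiv0$. By \eqref{eq:diff}, $A\bz/p\in\cY$ requires
\[
\frac{d_i}{q_p}z_{i-1}+\frac{d_{i+1}+1}{q_p}z_{i+1}\equiv0\pmod p.
\]
By the choice of $q_p$, this is a nontrivial linear condition on the kernel. So $p$ annihilates at most $p$ elements of $\cY/\cT_\sigma$. The same is automatic when $\kappa_p\le1$. Hence $\cY/\cT_\sigma$ is cyclic, and (b) holds.

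(iii) Assign a different odd prime $p_\sigma$ to each cycle $\sigma$. By the CRT, there are infinitely many positive vectors $\bt$ such that, for every $\sigma$, the numbers $d_i$ listed along $\sigma$ are congruent modulo $p_\sigma$ to
\[
(0,1,-1,\ 0,\underbrace{1,\ldots,1}_{L-5},-1).
\]
Fix $\sigma$, relabel in this order, and put $p=p_\sigma$. Then $\kappa_p=2$. Let $\cY=\cY(\bg)\supseteq\cT_\sigma$.

Suppose that $p$ divides $\gamma_i$ and $\gamma_j$ for some $i\ne j$. Then $\boldsymbol\beta=\mathbf e_i-\mathbf e_j$ is orthogonal modulo $p$ to the generators \eqref{eq:gen}, that is,
\[
(d_k+1)\beta_k\equiv d_{k+1}\beta_{k+1}\pmod p\quad\text{for all }k.
\]
Both coefficients are nonzero modulo $p$ unless $k\in\{3,L\}$. So, on each of $\{1,2,3\}$ and $\{4,\ldots,L\}$, the vector $\boldsymbol\beta$ vanishes either everywhere or nowhere. This is impossible, since it has exactly two nonzero entries.

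Thus $p$ divides at most one $\gamma_i$, and it does not divide $[\Z^L:\cY]$. Consequently, $\cY/\cT_\sigma$ contains all $p^2$ elements of $\Z^L/\cT_\sigma$ annihilated by $p$, and is not cyclic. Both (a) and (b) fail.
\end{proof}

\begin{example}
Shared factors can be necessary already for $L=4$. Let $\bt=(45,42,70,52)$, so that $(d_i)=(90,84,140,104)$. The low indices are $\{1,2\}$ for $p=3$, $\{1,3\}$ for $p=5$, and $\{2,3\}$ for $p=7$. In each case, the other two indices are high. Along any cycle, the marks alternate for one of these primes. Hence no $\Z^4/\cT_\sigma$ is cyclic, and pairwise co-prime moduli miss $B^4/V(\bt)$ by a constant factor. By Theorem~\ref{thm:five}(ii), suitable moduli with shared factors attain it asymptotically.
\end{example}

\subsection{Optimal Dynamic Range for Growing Error Bounds}

We now allow the error bounds to grow with $B$, possibly on very different scales. We use the following consequence of the irrationality of $\log q/\log p$ for distinct primes $p,q$.

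\smallskip
\noindent(S) For every $\eta>0$, there are $b_0$ and $z_0$ such that each interval $(z,(1+\eta)z]$ with $z\ge z_0$ contains an integer $p^aq^b$ with $a\ge0$ and $0\le b\le b_0$.

\begin{thm}[Optimal dynamic range]\label{thm:main}
Fix $L\ge2$. Let $(B,\bt)$ run through a sequence with $B/(1+\max_i\tau_i)\to\infty$ in which each $\tau_i$ is either constant or tends to infinity. Suppose that the constant components, if there are any, form a tight vector. Then
\begin{equation}\label{eq:main}
D_B^*(\bt)=(1+o(1))\,\frac{B^L}{\prod_i(2\tau_i+1)-\prod_i2\tau_i}.
\end{equation}
In particular, as $B/(1+\max_i\tau_i)\to\infty$, formula \eqref{eq:main} holds uniformly over all $\bt$ if $L\le5$. For any $L$, it holds uniformly over all $\bt$ with at most three distinct values. For each $L\ge6$, it fails for some fixed $\bt$.
\end{thm}

\begin{proof}
Every sequence has a subsequence in which each $\tau_i$ is constant or tends to infinity. So the final three assertions follow from the first one and Theorems~\ref{thm:constant} and~\ref{thm:five}. The upper bound in \eqref{eq:main} is Theorem~\ref{thm:packing}.

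For the lower bound, fix $0<\eta<1/10$. It suffices to show that every subsequence has a further subsequence on which $D_B^*(\bt)\ge(1-O(\eta))B^L/V(\bt)$. The constants in $O(\eta)$ depend only on $L$, and inequalities are understood to hold far enough along the subsequence. We may assume that $d_1\le\cdots\le d_L$ and that each ratio $(d_i+1)/(d_1+1)$ has a limit in $[1,\infty]$. Let $1,\ldots,\ell$ be the indices with a finite limit, and put $\bt^\circ=(\tau_1,\ldots,\tau_\ell)$. Let $b_0,z_0$ be given by (S) for the primes $2,3$.

\emph{Step 1: Reduction of $\bt^\circ$ to a fixed vector.}
We find a fixed tight vector $\bt'\in\Z_{\ge0}^\ell$ and varying powers of two $k\le1+\tau_1$ such that, with $V'=V(\bt')$,
\begin{equation}\label{eq:scale}
\tau_i\le k\tau_i'\ \ (i\le\ell),\quad k^{\ell-1}V'\le(1+O(\eta))V(\bt^\circ).
\end{equation}
If $\tau_1$ is constant, then $\bt^\circ$ consists of the constant components, and we take $k=1$ and $\bt'=\bt^\circ$.

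Otherwise, put $z_1=\max\{3z_0,1/\eta\}$ and choose $k$ with $z_1\le\tau_1/k<2z_1$. Along a subsequence, $\tau_i/k$ tends to a finite limit $\xi_i\ge z_1$ for each $i\le\ell$. By (S), choose $\tau_i'\in(\xi_i,(1+\eta)\xi_i]$ of the form $2^a3^b$ with $b\ge1$. Each $2\tau_j'+1$ is co-prime to $6$, so $\bt'$ is tight by Theorem~\ref{thm:five}(i). We have $k(2\tau_j'+1)\le(1+O(\eta))d_j$. Also, by the mean value theorem, the expression \eqref{eq:V} always lies between $\sum_i\prod_{j\ne i}d_j$ and $\sum_i\prod_{j\ne i}(d_j+1)$. Applying this to $\bt'$ and $\bt^\circ$ gives \eqref{eq:scale}.

\emph{Step 2: Moduli for the first $\ell$ channels.}
Take a profile in dimension $\ell$ with $F_{\cY,\varphi}(\bt')=1/V'$. Apply Lemma~\ref{lem:tune} with accuracy $\eta/V'$, with $Q=2V'z_0$, and with $E$ a set of representatives of $\cY\cap\cK^*(\bt')$ modulo $\Z\one$. This gives $h_i=\gamma_i(t+a_i)$, $i\le\ell$, with $F_{\bh}(\bt')\ge(1-\eta)/V'$ along a fixed progression.

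Fix $2L$ distinct primes $\pi_i,\pi_i'$ larger than $3$, the common difference of the progression, and all $\gamma_j$ and $a_j+1$. Refine the progression by requiring $t\equiv1$ modulo these primes. Then none of them divides any $h_j$.

Put $P=kh_1\cdots h_\ell$. For an integer vector $\bx$, $k\bx\in\cK(\bt^\circ)$ implies $\bx\in\cK(\bt')$. Hence Lemma~\ref{lem:F} gives
\begin{equation}\label{eq:core}
\lambda(k\bh,\bt^\circ)\ge k\lambda(\bh,\bt')\ge(1-\eta)P/V'.
\end{equation}
If $\ell=L$, take $\bm=k\bh$ with the largest $t$ for which all $m_i\le B$. Since $B/k\to\infty$, we get $P\ge(1-O(\eta))B^L/k^{L-1}$. Lemma~\ref{lem:lambda}, \eqref{eq:scale}, and \eqref{eq:core} finish this case.

\emph{Step 3: Moduli for the noisier channels.}
Let $\ell<L$. Then $k$ and $d_\ell$ are $o(d_{\ell+1})$. We now make the range in \eqref{eq:core} only slightly larger than $d_{\ell+1}$. Since $P/k$ is a fixed nonconstant polynomial in $t$, we can choose $t$ in the progression so that
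\[
P=(1+3\eta+o(1))V'd_{\ell+1}.
\]
By \eqref{eq:core},
\begin{equation}\label{eq:exceed}
\lambda(k\bh,\bt^\circ)>d_\ell+d_{\ell+1}.
\end{equation}
For $j>\ell+1$, we have $(d_1+d_j)\gamma_1/P\ge\gamma_1/(2V')\ge z_0$. So (S) gives $v_j=2^a3^b$ with $b\le b_0$ such that the integer $G_j=v_jP/\gamma_1$ satisfies
\begin{equation}\label{eq:Gj}
d_1+d_j<G_j\le(1+2\eta)d_j.
\end{equation}
Put $G_i=kh_i$ for $i\le\ell$, and
\[
G_{\ell+1}=P\cdot\lcm\{v_j:j>\ell+1\},
\]
where an empty lcm is $1$. Every $G_i$ divides $G_{\ell+1}$, which is co-prime to all $\pi_i,\pi_i'$.

The lcm of the $v_j$ is at most $3^{b_0}$ times the largest of them. Hence $G_{\ell+1}/d_L$ stays bounded, and $B/G_i\to\infty$ for all $i$. By (S), there are integers $u_i$, composed only of the primes $\pi_i$ and $\pi_i'$, such that
\[
\frac{B}{1+\eta}<m_i:=G_iu_i\le B,\qquad i=1,\ldots,L.
\]

\emph{Step 4: Their dynamic range.}
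Let $\bx\in\Lambda\cap\cK(\bt)$. The vector $(x_{\ell+1}-x_i)_{i\le\ell}$ lies in $\cK(\bt^\circ)$, has $i$-th entry divisible by $kh_i$, and has norm at most $d_\ell+d_{\ell+1}$. By \eqref{eq:exceed}, it is zero. For $j>\ell+1$, the difference $x_j-x_1=x_j-x_{\ell+1}$ is divisible by $G_j$ and has absolute value at most $d_1+d_j$. By \eqref{eq:Gj}, it is also zero.

Thus all entries of $\bx$ are equal, and their common value is divisible by $G_{\ell+1}u_1\cdots u_L$. Lemma~\ref{lem:lambda} gives
\[
D(\bt)\ge\frac{m_1\cdots m_L}{\prod_{i\ne\ell+1}G_i}.
\]
Finally, by \eqref{eq:scale}, \eqref{eq:Gj}, and \eqref{eq:V},
\begin{align*}
\prod_{i\ne\ell+1}G_i&=k^{\ell-1}P\prod_{j>\ell+1}G_j\\
&\le(1+O(\eta))V(\bt^\circ)\prod_{j>\ell}d_j\\
&\le(1+O(\eta))V(\bt).
\end{align*}
This proves the lower bound.
\end{proof}

\section{Special Cases and Connections}\label{s5}

For $\bt=\mathbf 0$, formula \eqref{eq:exact} returns the classical range $M$. We now compare \eqref{eq:main} with the common-factor design, and then ask whether one set of moduli can serve many error bound vectors.

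\subsection{The Uniform Remainder Error Bound Case}

Theorem~\ref{thm:main} contains the following statement.

\begin{cor}
For every fixed $L\ge2$, as $B/(1+\tau)\to\infty$,
\[
D_B^*(\tau\one)=(1+o(1))\frac{B^L}{(2\tau+1)^L-(2\tau)^L}.
\]
\end{cor}

For $L=2$, this agrees with the bound $B^L/(4\tau+1)^{L-1}$ for the common-factor design. For $\tau=1$, it is larger by the factor $25/19$ when $L=3$ and $625/211$ when $L=5$. The factor tends to $2^{L-1}/L$ as $\tau\to\infty$.

Formula \eqref{eq:main} also measures the cost of replacing $\bt$ by its largest component, which was examined numerically for one set of moduli in \cite{GuoXia26}. For $\bt=(1,\ldots,1,\tau)$ with $\tau\to\infty$ and $\tau=o(B)$, the optimal dynamic range drops by a factor of order $\tau^{L-2}$.

\subsection{One Set of Moduli for Many Error Bounds}

The moduli in Theorem~\ref{thm:main} depend on $\bt$. Removing this dependence, even at the cost of a constant factor, leads to Littlewood's conjecture. In its equivalent dual form \cite{Cassels55}, the conjecture states that, for all real $\theta_2,\theta_3$,
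\begin{equation}\label{eq:LC}
\inf\,(1+|y_2|)(1+|y_3|)\,\|\theta_2y_2+\theta_3y_3\|=0,
\end{equation}
where the infimum is over nonzero integer pairs.

\begin{cor}
Let $L=3$. Littlewood's conjecture is false if and only if there are $\varepsilon>0$ and a sequence of moduli with $\min_im_i\to\infty$ such that $\liminf D(\bt)V(\bt)/\Pi\ge\varepsilon$ for every $\bt$ with $\tau_1\le\min\{\tau_2,\tau_3\}$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:limits}, such a sequence exists exactly when some profile satisfies $F_{\cY,\varphi}(\bt)\ge\varepsilon/V(\bt)$ for all these $\bt$. Given such a profile, let $g=[\Z^3:\cY]$ and $\theta_i=\varphi(g\mathbf e_i)$. For $(y_2,y_3)\ne(0,0)$, the vector $(0,gy_2,gy_3)$ lies in $\cY\cap\cK^*(\bt)$ with $\bt=(0,g|y_2|,g|y_3|)$. Hence
\[
\|\theta_2y_2+\theta_3y_3\|\ge\frac{\varepsilon}{(2g|y_2|+1)(2g|y_3|+1)},
\]
and \eqref{eq:LC} fails.

Conversely, suppose that the infimum in \eqref{eq:LC} is $\rho>0$. Take $\cY=\Z^3$ and $\varphi(\by)=\theta_2(y_2-y_1)+\theta_3(y_3-y_1)$. If $\tau_1$ is the smallest bound, then $|y_i-y_1|\le2d_i$ on $\cK$. Since $V(\bt)\ge(d_2+1)(d_3+1)$, we get $F_{\cY,\varphi}(\bt)\ge\rho/(4V(\bt))$.
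\end{proof}

\section{Numerical Results}\label{s6}

The following example, which can be checked by hand, shows that small moduli can already come close to the packing bound. Let $\bt=(1,1,2)$, so that $V(\bt)=29$. Take the pairwise co-prime moduli $\bm=(237,266,355)$, with $M=22\,379\,910$.

The inverses of $M/m_i$ modulo $m_i$ are $98$, $165$, and $343$. Let $s\in[0,28]_{\Z}$ be the remainder of $12y_1+18y_2+28y_3$ modulo $29$. The kernel of this map is $\cT_\sigma$ for $\sigma(i)=i+1$, so $s\ne0$ on $\mathcal P(\bt)$ by Lemma~\ref{lem:stein}. For $\by\in\mathcal P(\bt)$, the CRT gives
\[
29X_{\bm}(\by)=sM-188860y_1-252405y_2+441294y_3,
\]
and the last three terms together have absolute value below $M/2$. The minimum in \eqref{eq:exact} therefore has $s=1$. The patterns with $s=1$ are $(1,1,0)$, $(0,2,6)$, and $(3,0,6)$. The first gives the smallest value,
\[
D(1,1,2)=756\,505.
\]

By Theorem~\ref{thm:packing}, no moduli bounded componentwise by $(237,266,355)$ have a dynamic range above $792\,919$. Our triple thus reaches more than $95\%$ of the optimum. Under the same size limits, co-prime integers multiplied by $7$, the smallest common factor that guarantees the full lcm, give at most $456\,732$. Formula \eqref{eq:exact} has $96$ terms here, whereas \cite[Th.~3]{GuoXia26} examines pairs among about $2.4\times10^5$ folding integer vectors.

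\section{Conclusion}\label{s7}

For moduli satisfying \eqref{eq:H}, we reduced the tradeoff of \cite{GuoXia26} to a fixed list of error patterns. For a fixed number of moduli, we identified all limiting tradeoffs and the optimal constant for each fixed error bound vector. With at most five moduli, the optimal dynamic range is asymptotic to $B^L/V(\bt)$ whenever $B/(1+\max_i\tau_i)\to\infty$. With six or more, this closed form can fail, and for fixed $\bt$ it holds exactly under the condition of Theorem~\ref{thm:constant}. We have not determined the rate of convergence, nor the optimum when six or more fixed bounds form a vector that is not tight while the remaining bounds grow.

\begin{thebibliography}{99}

\bibitem{WangXia10}
W. Wang and X.-G. Xia, ``A closed-form robust Chinese remainder theorem and its performance analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~11, 2010.

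\bibitem{XiaoXiaWang14}
L. Xiao, X.-G. Xia, and W. Wang, ``Multi-stage robust Chinese remainder theorem,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~18, 2014.

\bibitem{Yan25}
W. Yan, L. Gan, H. Liu, and S. Hu, ``Moduli selection in robust Chinese remainder theorem: Closed-form solutions and layered design,'' arXiv:2511.22757, 2025.

\bibitem{XiaoXiaHuo17}
L. Xiao, X.-G. Xia, and H. Huo, ``Towards robustness in residue number systems,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~6, 2017.

\bibitem{Xiao18}
H. Xiao, Y. Huang, Y. Ye, and G. Xiao, ``Robustness in Chinese remainder theorem for multiple numbers and remainder coding,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~16, 2018. Numbering follows arXiv:1708.04089.

\bibitem{GuoXia26}
G. Guo and X.-G. Xia, ``Exact dynamic range--robustness tradeoff for Chinese remainder theorem under non-uniformly bounded remainder errors,'' arXiv:2609.22615, 2026.

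\bibitem{Stein90}
S. Stein, ``The notched cube tiles $\R^n$,'' \emph{Discrete Math.}, vol.~80, pp.~335--337, 1990.

\bibitem{Buzaglo13}
S. Buzaglo and T. Etzion, ``Tilings with $n$-dimensional chairs and their applications to asymmetric codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.

\bibitem{Schmerl94}
J. H. Schmerl, ``Tiling space with notched cubes,'' \emph{Discrete Math.}, vol.~133, pp.~225--235, 1994.

\bibitem{Sloane11}
N. J. A. Sloane, V. A. Vaishampayan, and S. I. R. Costa, ``A note on projecting the cubic lattice,'' \emph{Discrete Comput. Geom.}, vol.~46, pp.~472--478, 2011.

\bibitem{Campello13}
A. Campello, C. Torezzan, and S. I. R. Costa, ``Curves on flat tori and analog source-channel codes,'' arXiv:1302.4706, 2013.

\bibitem{Ore52}
O. Ore, ``The general Chinese remainder theorem,'' \emph{Amer. Math. Monthly}, vol.~59, pp.~365--370, 1952.

\bibitem{Kolountzakis03}
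M. N. Kolountzakis, ``The study of translational tiling with Fourier analysis,'' arXiv:math/0304005, 2003.

\bibitem{Cassels55}
J. W. S. Cassels and H. P. F. Swinnerton-Dyer, ``On the product of three homogeneous linear forms and indefinite ternary quadratic forms,'' \emph{Philos. Trans. Roy. Soc. London Ser. A}, vol.~248, pp.~73--96, 1955.

\end{thebibliography}

\end{document}
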